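# A Convexity Proof of the Gram Matrix Eigenvalue Bounds in Hawkes Process Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rong and Nair showed that the asymptotic least-squares Gram matrix of a Hawkes process has a condition number bounded uniformly in the model order for the Laguerre basis, and exponentially large for the Erlang basis. Their proof rests on the formula for Bartlett's spectrum. We prove the whole theorem, with the same constants, directly from the definition of the process. A centered memory regressor is a weighted average of its own past values and one martingale integral, so Jensen's inequality bounds its variance from both sides. No covariance density, resolvent series or Fourier transform is needed.

## I. Introduction

Hawkes processes [2] model event streams in which each event makes further events more likely, with applications in genomics [3] and finance [4]. A common way to identify one is to expand its Hawkes impulse response (HIR) in a fixed basis and fit the weights by least squares (LS). The numerical reliability of this fit depends on the conditioning of a Gram matrix.

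The main theorem of Rong and Nair [1, Theorem 1] bounds the extreme eigenvalues of the limiting Gram matrix for the Laguerre and Erlang bases. It is the point-process counterpart of Wahlberg's analysis of linear systems [5]. It also motivates the computational results of [1], which we do not revisit. Earlier, Reynaud-Bouret and Schbath [3, Lemmas 1 and 2] used Bartlett's spectrum in comparing the LS norm with the $L^2$ norm for kernels of bounded support. A recent eigenvalue bound for spatial models [6] assumes bounded support and a positivity condition on the covariance.

The deduction in [1] is short once the spectrum is known, but the spectrum carries all of the probabilistic work. The most direct derivation we know is that of Bacry, Dayri and Muzy [4]. They invert the feedback equation by a series of convolution powers, compute the covariance density from that series, and transform the result. Parseval's theorem then gives the eigenvalue bounds. One could avoid the transform by using Young's inequality, but the inversion would still have to be justified.

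Our proof does not solve the feedback equation at all. (i) We read the equation as a convex combination. This gives both Laguerre bounds and also proves that the variances are finite. (ii) We obtain the Erlang bounds from one row and one column of a triangular matrix, in place of the singular vectors, matrix inverse and Weyl inequality used in [1]. The only tool from stochastic calculus is the martingale isometry, which is not specific to Hawkes processes.

The feedback equation itself is known: ours is a centered and filtered form of the starting identity in the proof of [4, Proposition 1]. Absorbing a lagged term by stationarity is also a familiar way to bound moments of autoregressive models (cf. [7]). The contribution here is to use these ideas to obtain both bounds without any covariance formula.

Section II fixes the model and the bases, Section III states the results, and Section IV concludes. The proofs are in the Appendix.

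## II. Preliminaries

All kernels are Borel functions set to zero on $(-\infty,0]$, so that they act on the strict past. Integrals without limits are over $\mathbb R$. Vectors and matrices are indexed from $0$.

### A. Hawkes Processes

A Hawkes process is a simple point process $N$ on $\mathbb R$ with conditional intensity

$$\lambda_0(t)=c_0+\int\phi_0(t-v)\,dN_v, \tag{2.1}$$

where $c_0>0$ is the background rate and $\phi_0\ge0$ is the HIR. If $\Gamma\triangleq\int\phi_0(t)\,dt<1$, there is a unique stationary law with finite mean rate $\Lambda=\mathrm E[\lambda_0(t)]$ [8]. Taking expectations in (2.1) gives

$$\Lambda=c_0+\Gamma\Lambda. \tag{2.2}$$

Write $dM_u=dN_u-\lambda_0(u)\,du$. The standard martingale isometry states that, for deterministic $k\in L^1(\mathbb R)\cap L^2(\mathbb R)$,

$$\mathrm E\Big[\Big(\int k(u)\,dM_u\Big)^2\Big]=\Lambda\|k\|_{L^2}^2. \tag{2.3}$$

This does not depend on the form (2.1). For any simple point process with an intensity of constant finite mean $\Lambda$, the compensated counts have orthogonal increments, with variance $\Lambda(b-a)$ over $(a,b]$ [9, Sec. II.4]. That is (2.3) for step functions. The general case follows by approximating $k$ in $L^1$ and $L^2$ simultaneously, since $\mathrm E|\int k\,dM|\le2\Lambda\|k\|_{L^1}$.

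### B. Laguerre and Erlang Bases

Fix $\beta>0$ and a model order $P\ge1$. For $t>0$ and $0\le j<P$, the Erlang and Laguerre functions are

$$g_j(t)=\beta e^{-\beta t}\frac{(\beta t)^j}{j!},\qquad h_j(t)=\sqrt{2/\beta}\,\sum_{k=0}^j\binom jk2^k(-1)^{j-k}g_k(t). \tag{2.4}$$

We stack them into vectors $g$ and $h$. In terms of the classical Laguerre polynomials $\ell_j$, we have $h_j(t)=(-1)^j\sqrt{2\beta}\,e^{-\beta t}\ell_j(2\beta t)$. The $\ell_j$ are orthonormal for the weight $e^{-x}$ on $(0,\infty)$ [10, Sec. 5.1], so the $h_j$ are orthonormal in $L^2$.

By (2.4), the linear map $y^k\mapsto g_k$ sends $(2y-1)^j$ to $\sqrt{\beta/2}\,h_j$. Applying it to $y^i=2^{-i}\sum_j\binom ij(2y-1)^j$ gives the change of basis used in [1]:

$$g=Lh,\qquad L_{ij}=\sqrt{\beta/2}\;2^{-i}\binom ij. \tag{2.5}$$

The matrix $L$ is lower triangular, with diagonal entries $\sqrt{\beta/2}\,2^{-i}$.

## III. Conditioning of the LS Problem

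We make a single assumption.

**A1** (*Stationarity*). $\Gamma<1$, and $N$ has the stationary law with finite mean rate associated with (2.1).

The theorem in [1] also assumes that $\phi_0$ is bounded and that $\int t\phi_0(t)\,dt<\infty$. Neither condition is used here.

### A. The Gram Matrices

For a scalar or vector kernel $q$, the memory regressor is $\chi_q(t)=\int q(t-v)\,dN_v$, with mean $\mu_q=\Lambda\int q(t)\,dt$. As in [1], the *asymptotic Gram matrix* is defined by

$$R_*^q\triangleq\mathrm E\big[(\chi_q(0)-\mu_q)(\chi_q(0)-\mu_q)^\top\big]. \tag{3.1}$$

Thus $x^\top R_*^qx$ is the variance of $\chi_f(0)$ for the scalar kernel $f=x^\top q$.

### B. The Variance Bounds

**Lemma 1.** *Under A1, every real kernel $f\in L^1\cap L^2$ satisfies*

$$\frac{\Lambda\|f\|_{L^2}^2}{(1+\Gamma)^2}\le\operatorname{Var}\chi_f(0)\le\frac{\Lambda\|f\|_{L^2}^2}{(1-\Gamma)^2}.$$

The constants have a direct explanation. The centered regressor differs from a martingale integral by a mixture of its own past values. This mixture has total weight $\Gamma$, and each past value has the same law as the present one.

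### C. The Eigenvalue Bounds

Let $\rho_{\min},\rho_{\max}$ denote extreme eigenvalues and $\sigma_{\min},\sigma_{\max}$ extreme singular values.

**Theorem 1** (Rong and Nair [1]). *Under A1, for every $P\ge1$ and $\beta>0$,*

$$\rho_{\min}(R_*^h)\ge\frac{\Lambda}{(1+\Gamma)^2},\qquad\rho_{\max}(R_*^h)\le\frac{\Lambda}{(1-\Gamma)^2}. \tag{3.2}$$

*Moreover, $R_*^g=LR_*^hL^\top$, and*

$$\rho_{\min}(R_*^g)\le\rho_{\max}(R_*^h)\,\sigma_{\min}^2(L)\le\frac{\beta\Lambda}{2(1-\Gamma)^2}\,4^{-(P-1)}, \tag{3.3}$$

$$\rho_{\max}(R_*^g)\ge\rho_{\min}(R_*^h)\,\sigma_{\max}^2(L)\ge\frac{\beta\Lambda}{2(1+\Gamma)^2}. \tag{3.4}$$

Put $K=(1+\Gamma)^2/(1-\Gamma)^2$ and $\operatorname{cond}=\rho_{\max}/\rho_{\min}$. The theorem gives $\operatorname{cond}(R_*^h)\le K$ and $\operatorname{cond}(R_*^g)\ge4^{P-1}/K$.

### D. Two Complements

Theorem 1 does not depend on either result below. The first shows that the exact exponential growth rate for the Erlang basis is $9$.

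**Corollary 1.** *Under A1,*

$$\frac{9^{P-1}}{KP}\le\operatorname{cond}(R_*^g)\le KP^2\,9^{P-1}.$$

Its proof uses the classical idea of controlling the least eigenvalue of a moment matrix through the coefficients of the orthonormal polynomials; see, e.g., [11].

The second confirms that (3.1) is the limit of the matrix computed from data. It is contained in [1, Lemma 2(b)], and we include a direct proof for completeness. With events observed on $(0,T]$, let

$$\tilde\chi_q(t)=\int_{(0,t)}q(t-v)\,dN_v,\qquad\hat\chi_T^q=\frac1T\int_0^T\tilde\chi_q(t)\,dt,$$

$$R_T^q=\frac1T\int_0^T\tilde\chi_q(t)\tilde\chi_q(t)^\top dt-\hat\chi_T^q(\hat\chi_T^q)^\top.$$

**Lemma 2.** *Under A1, for $q\in\{g,h\}$, $R_T^q\to R_*^q$ almost surely as $T\to\infty$.*

## IV. Conclusions and Future Work

The eigenvalue bounds of [1] follow from stationarity, the martingale isometry and Jensen's inequality. The exact second-order structure of the process is not needed, and our argument does not compute it. The proof uses the fact that scalar convolutions commute. Finding an equally short argument for multivariate processes, whose matrix kernels need not commute, is a natural next step.

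## Appendix: Proofs

*Proof of Lemma 1.* Let $\nu(dv)=dN_v-\Lambda\,dv$, and set

$$X_t=\int f(t-v)\,\nu(dv),\qquad Y=\int f(-u)\,dM_u.$$

The process $X_t=\chi_f(t)-\mu_f$ is stationary and integrable. By (2.1) and (2.2), $\lambda_0(u)-\Lambda=\int\phi_0(u-v)\,\nu(dv)$. Substituting $u=v+s$, we get, almost surely,

$$\begin{aligned}X_0-Y&=\int f(-u)\,(\lambda_0(u)-\Lambda)\,du\\&=\iint f(-s-v)\,\phi_0(s)\,ds\,\nu(dv)=\int\phi_0(s)X_{-s}\,ds.\end{aligned} \tag{A.1}$$

Fubini's theorem applies pathwise, because the double integral with $|f|$ and $dN_v+\Lambda\,dv$ in place of $f$ and $\nu(dv)$ has finite mean $2\Lambda\Gamma\|f\|_{L^1}$.

Since $\phi_0\ge0$ has mass $\Gamma$, (A.1) can be written as a convex combination in two ways:

$$X_0=(1-\Gamma)\,\frac{Y}{1-\Gamma}+\int\phi_0(s)X_{-s}\,ds,$$

$$\frac{Y}{1+\Gamma}=\frac{1}{1+\Gamma}\,X_0+\int\frac{\phi_0(s)}{1+\Gamma}\,(-X_{-s})\,ds.$$

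Let $H\ge0$ be even, convex and Lipschitz. Then $m=\mathrm E\,H(\pm X_t)$ is finite and depends on neither $t$ nor the sign. Apply Jensen's inequality to each combination and take expectations:

$$m\le(1-\Gamma)\,\mathrm E\,H\Big(\frac Y{1-\Gamma}\Big)+\Gamma m,\qquad\mathrm E\,H\Big(\frac Y{1+\Gamma}\Big)\le m.$$

Subtracting $\Gamma m$ in the first inequality and dividing by $1-\Gamma$, we obtain

$$\mathrm E\,H\Big(\frac Y{1+\Gamma}\Big)\le\mathrm E\,H(X_0)\le\mathrm E\,H\Big(\frac Y{1-\Gamma}\Big). \tag{A.2}$$

The Huber functions $H_n(x)=\max_{|a|\le n}(2ax-a^2)$ are non-negative, even, convex and Lipschitz, and they increase to $x^2$. By monotone convergence, (A.2) holds for $H(x)=x^2$. This is the claim, since $\mathrm E[Y^2]=\Lambda\|f\|_{L^2}^2$ by (2.3). $\square$

*Proof of Theorem 1.* For a unit vector $x$, the kernel $f=x^\top h$ is integrable and has $\|f\|_{L^2}=1$. Since $x^\top R_*^hx=\operatorname{Var}\chi_f(0)$, Lemma 1 gives (3.2).

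By (2.5), $\chi_g=L\chi_h$. Hence $R_*^g=LR_*^hL^\top$, and

$$\rho_{\min}(R_*^h)\,\|L^\top x\|^2\le x^\top R_*^gx\le\rho_{\max}(R_*^h)\,\|L^\top x\|^2. \tag{A.3}$$

Minimizing over unit vectors in the right inequality gives the first inequality of (3.3). Maximizing in the left one gives the first inequality of (3.4).

The last column and the first row of $L$ each have only their diagonal entry nonzero. With $e_j$ the coordinate vectors,

$$\sigma_{\min}^2(L)\le\|Le_{P-1}\|^2=\frac\beta2\,4^{-(P-1)},\qquad\sigma_{\max}^2(L)\ge\|L^\top e_0\|^2=\frac\beta2. \tag{A.4}$$

Together with (3.2), these give the two remaining inequalities. $\square$

*Proof of Corollary 1.* By (A.3) and (3.2), $\operatorname{cond}(R_*^g)$ lies between $\kappa/K$ and $K\kappa$, where $\kappa=\sigma_{\max}^2(L)\,\sigma_{\max}^2(L^{-1})$.

Let $r(A)$ be the largest absolute row sum of a $P\times P$ matrix $A$, so that $r(A)^2/P\le\sigma_{\max}^2(A)\le P\,r(A)^2$. The entries of $L$ and $L^{-1}$ are the coefficients in (2.5) and (2.4), respectively. The binomial theorem gives

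$$r(L)=\sqrt{\beta/2},\qquad r(L^{-1})=\sqrt{2/\beta}\;3^{P-1}.$$

Thus $\kappa\le P^2\,9^{P-1}$. Using $\sigma_{\max}^2(L)\ge\beta/2$ from (A.4), we also get $\kappa\ge9^{P-1}/P$. $\square$

*Proof of Lemma 2.* Under A1, $N$ is a stationary Poisson cluster process [12], and is therefore ergodic [13, Sec. 12.3]. By Lemma 1, $\chi_q(0)$ is square integrable. Birkhoff's theorem then shows that the time averages of $\chi_q$ and $\chi_q\chi_q^\top$ converge almost surely to their means.

Choose $C$ with $\|q(t)\|\le Ce^{-\beta t/2}$. For $t>0$, the difference $\Delta=\chi_q-\tilde\chi_q$ satisfies

$$\|\Delta(t)\|\le Ce^{-\beta t/2}\int_{(-\infty,0]}e^{\beta v/2}\,dN_v.$$

The last integral has mean $2\Lambda/\beta$, so it is almost surely finite. Hence $T^{-1}\int_0^T\|\Delta(t)\|^2dt\to0$ almost surely. Also,

$$\|\chi_q\chi_q^\top-\tilde\chi_q\tilde\chi_q^\top\|\le2\|\chi_q\|\|\Delta\|+\|\Delta\|^2.$$

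By the Cauchy–Schwarz inequality, replacing $\chi_q$ with $\tilde\chi_q$ changes neither of the two limits. $\square$
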